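# Sparse Estimation of High Dimensional Time Series without a Price for Temporal Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for penalized estimates of high dimensional vector autoregressions (VAR) usually equal the iid bound times a factor measuring temporal dependence. Halder and Michailidis (2022a) give such a bound for sub-Weibull innovations and general penalties. Their factor, like the spectral and mixing factors used elsewhere, can be arbitrarily large even when all variances are bounded. We ask how much of this price remains when the memory of the process is not restricted at all.

We give three answers. (i) With sub-Gaussian innovations, none of it remains. Penalized robust regression on *tapered Fourier coefficients* satisfies the iid bound for *every* norm penalty and *every* causal stationary linear process. The process enters only through its marginal covariance and its forecast error covariance. (ii) On a VAR, the LASSO and the Dantzig selector pay a worst case factor of exact order $\sqrt{\log n}$, however they are tuned. (iii) With tail index $\gamma<2$, the required sample size is multiplied by $(\log np)^{2/\gamma-1}$, and this cannot be improved for general penalties.

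## 1 Introduction

Panels of economic, financial and neural time series are often wide, short and persistent. Their width calls for regularization. Their persistence means that some combinations of the series may take longer to forget their past than the whole observation window.

Consider the stochastic regression
$$y_t=x_t^\top\beta^*+\eta_t,\qquad t=1,\dots,n,\tag{1}$$
or $Y=X\beta^*+\eta$, where $\{x_t\}$ is stationary in $\mathbb R^p$ and the structure of $\beta^*$ is encoded by a norm $\mathcal R$. Each equation of a VAR has this form. For iid sub-Gaussian data, Gaussian widths determine the error and sample size of penalized least squares (Gordon, 1988; Banerjee et al., 2014).

For time series, the known bounds carry an additional quantity. It is the peak of the spectral density in Basu and Michailidis (2015) and Melnyk and Banerjee (2016), and a mixing constant in Wong et al. (2020). For a linear process with coefficients $A_i$, Halder and Michailidis (2022a) use
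$$\mathsf C=\sum_{i\ge0}\sum_{j\ge0}\|A_{i+j}\|_2\|A_j\|_2$$
and interpret it as the price of temporal dependence. All of these bounds become vacuous once the memory is comparable to $n$. This leaves open whether the price belongs to the problem, to the estimator, or to the proof.

Our starting point is that a spectral density integrates to the variance. Memory can therefore make some Fourier coefficients of a series very large, but only a few of them. In the frequency domain, *temporal dependence looks like a heavy tail with finite variance*, which suggests a loss with bounded derivative.

The contributions are as follows.

- We give a convex estimator whose error and sample size contain no dependence factor and no burn-in for memory (Proposition 4.3).
- We prove a Gordon type restricted eigenvalue bound for all causal stationary linear processes and all sets (Proposition 4.2).
- We find the exact worst case price of least squares (Propositions 5.1 and 5.2) and of sub-Weibull tails (Proposition 6.1).

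### 1.1 Organization of the paper.

Section 2 describes the model and the estimator, and Section 3 the quantities in our bounds. Section 4 contains the main results, examples and comparisons. Sections 5 and 6 treat least squares and heavy tails. All proofs are in the appendices.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The unit sphere is $\mathbb S$. The unit ball and dual of $\mathcal R$ are $\mathbb B_{\mathcal R}$ and $\mathcal R^*$. The set $\mathrm{cone}(A)$ consists of the nonnegative multiples of points of $A$. Scalar functions act on vectors entrywise. Constants $c,C$, including those hidden in $\lesssim$ and $O(\cdot)$, depend only on the parameters $K,\gamma,d$ defined below.

## 2 Model Formulation.

The predictors form a linear process
$$x_t=\sum_{i\ge0}A_i\xi_{t-i},\qquad A_i\in\mathbb R^{p\times m},\quad m\le p,\quad \sum_i\|A_i\|_F^2<\infty .\tag{2}$$
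The vectors $\xi_t$ are iid. Their coordinates are independent, with mean zero, variance one, and
$$\mathbb E\exp(|\xi_{ti}/K|^\gamma)\le2$$
for some $\gamma\in(0,2]$. Square summability is just what is needed for (2) to exist, so long memory and $\mathsf C=\infty$ are allowed.

Fix a confidence level $\delta\in(0,e^{-2}]$ and a noise scale $\tau>0$. We allow two kinds of noise.

1. **Endogenous noise.** $\eta_t=b^\top\xi_{t+1}$, with $\|b\|\le\tau$.
2. **Exogenous noise.** The vector $\eta$ is independent of $\{\xi_t\}$ and $\mathbb P(\|\eta\|^2>2n\tau^2)\le\delta$. Its law is otherwise arbitrary.

The first case covers each equation of a stable VAR($d$),
$$Z_t=B_1^\top Z_{t-1}+\dots+B_d^\top Z_{t-d}+\epsilon_t,\qquad \epsilon_t=\Sigma_\epsilon^{1/2}\xi_t\in\mathbb R^m .$$
Here $x_t$ stacks $Z_t,\dots,Z_{t-d+1}$, the response is a coordinate of $Z_{t+1}$, and $p=dm$.

Let $\omega_k=2\pi k/n$ and $h_t=\sin(\pi t/n)$. Define the tapered real Fourier (Hartley) transform by
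$$F_{kt}=n^{-1/2}h_t\,(\cos\omega_kt+\sin\omega_kt),\qquad 1\le k,t\le n .$$
Let $\rho(x)=\sqrt{1+x^2}-1$ be the pseudo-Huber loss, and put $\psi=\rho'$. The *Fourier–Huber estimator* is
$$\hat\beta\in\operatorname*{argmin}_\beta\ \mathcal L(\beta)+\lambda_n\mathcal R(\beta),\qquad 
\mathcal L(\beta)=\frac{\tau^2}{n}\sum_{k=1}^n\rho\Big(\frac{[F(Y-X\beta)]_k}{\tau}\Big).\tag{3}$$
This is a convex program, set up by one fast Fourier transform per series. It needs no bandwidth, block length or spectral estimate.

## 3 Background on Norms and Dependence.

### 3.1 Tails and covariances.

The tails enter our bounds through
$$r=\log(np/\delta),\qquad \ell=r^{1/\gamma-1/2}.$$
In the sub-Gaussian case $\ell=1$. We assume throughout that $n\ge Cr^{2/\gamma}$, a condition that does not involve the coefficients $A_i$.

For a fixed integer $d\ge1$, put
$$\Sigma=\sum_{i\ge0}A_iA_i^\top,\qquad \Gamma=\sum_{i<d}A_iA_i^\top .$$
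These are the covariances of $x_t$ and of its $d$-step forecast error. They coincide for iid data.

For a VAR(1), $\Gamma=\Sigma_\epsilon$. For a VAR($d$), a block triangular Toeplitz matrix with blocks $I,-B_1^\top,\dots,-B_{d-1}^\top$ maps the forecast error to $(\epsilon_t,\dots,\epsilon_{t-d+1})$. Hence
$$\Lambda_{\min}(\Gamma)\ge\Lambda_{\min}(\Sigma_\epsilon)\Big(1+\sum_{k<d}\|B_k\|_2\Big)^{-2},$$
which does not deteriorate as roots approach the unit circle.

### 3.2 Temporal dependence in the frequency domain.

The following elementary bound takes the place of every mixing or stability condition.

**Proposition 3.1.**

(a) *We have $F^\top F=\mathrm{diag}(h_t^2)$ and $|F_{kt}|\le\sqrt{2/n}$, and each row of $F$ has squared length $1/2$.*

(b) *For every process (2) and every fixed $u\in[-1,1]^n$,*
$$\mathrm{Cov}(X^\top F^\top u)\preceq Cn\Sigma ,$$
*with $C$ an absolute constant.*

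*Remark 3.1.* Without $F$, the covariance can be of order $n^2\Sigma$. After the transform, bounded linear combinations of the rows have no more variance, up to a constant, than they would under independence. The gradient of the loss in (3) is such a combination, with data-dependent coefficients.

### 3.3 Concepts related to the penalty.

**Definition 3.1.** For a bounded set $T\subset\mathbb R^p$ and $g\sim N(0,I_p)$, let
$$w(T)=\mathbb E\sup_{v\in T}|g^\top\Sigma^{1/2}v|,\qquad w_\delta(T)=w(T)+\sqrt{\log(1/\delta)}\,\sup_{v\in T}\|v\|_\Sigma .$$
These are the widths that govern *iid* Gaussian rows with covariance $\Sigma$.

**Definition 3.2.** For $\beta^*\ne0$, the error cone, compatibility constant and curvature are
$$\mathscr C=\mathrm{cone}\{v:\mathcal R(\beta^*+v)\le\mathcal R(\beta^*)+\mathcal R(v)/2\},\qquad 
\Phi=\sup_{v\in\mathscr C\cap\mathbb S}\mathcal R(v),\qquad \alpha=\inf_{v\in\mathscr C\cap\mathbb S}v^\top\Gamma v .$$

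## 4 Subweibull VAR under arbitrary dependence.

We establish a deviation condition and a restricted eigenvalue (RE) condition, and then combine them. The score is
$$S=-\nabla\mathcal L(\beta^*)=\frac{\tau}{n}X^\top F^\top\psi(F\eta/\tau).$$

**Proposition 4.1** (Deviation condition). *For either kind of noise and every bounded $T\subset\mathbb R^p$, with probability at least $1-4\delta$,*
$$\sup_{v\in T}|v^\top S|\le C\tau\ell\,\frac{w_\delta(T)}{\sqrt n}.$$

*Remark 4.1.* The endogenous case is the difficult one. The score is a nonlinear function of all the innovations in the sample. It has no martingale structure and need not be centered.

**Proposition 4.2** (RE condition). *Let $T$ be bounded, with $\alpha_T=\inf_{v\in T}v^\top\Gamma v>0$. If $n\ge C\ell^2w_\delta^2(T)/\alpha_T$, then with probability at least $1-2\delta$, for all $v\in T$,*
$$\frac{\|Xv\|}{\sqrt n}\ \ge\ \Big(\frac1n\sum_{k=1}^n|(FXv)_k|^{2/5}\Big)^{5/2}\ \ge\ c\sqrt{\alpha_T}.$$

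For $\gamma=2$, this is Gordon's escape theorem, up to constants, with stationary rows in place of independent rows. The middle expression gives the stronger control that the loss (3) requires.

**Proposition 4.3** (Consistency). *Consider (1) and (2) with either kind of noise.*

(a) *Let $\bar w\ge w_\delta(\mathbb B_{\mathcal R})$. For suitable constants $C_1,C_2$, suppose that*
$$\lambda_n=C_1\tau\ell\,\frac{\bar w}{\sqrt n},\qquad n\ge C_2\,\frac{\ell^2\Phi^2\bar w^2}{\alpha}.$$
*Then with probability at least $1-7\delta$, every solution of (3) satisfies*
$$\|\hat\beta-\beta^*\|\le C\frac{\lambda_n\Phi}{\alpha},\qquad \mathcal R(\hat\beta-\beta^*)\le C\frac{\lambda_n\Phi^2}{\alpha}.$$

(b) *Let $\mathcal K\ni\beta^*$ be closed and convex, and let $T=\mathrm{cone}(\mathcal K-\beta^*)\cap\mathbb S$. If $n\ge C\ell^2w_\delta^2(T)/\alpha_T$, then with probability at least $1-7\delta$, every minimizer of $\mathcal L$ over $\mathcal K$ satisfies*
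$$\|\hat\beta-\beta^*\|\le C\tau\ell\,\frac{w_\delta(T)}{\alpha_T\sqrt n}.$$

For a VAR, replacing $\delta$ by $\delta/m$ gives these bounds for all equations simultaneously.

*Remark 4.2.* When $\gamma=2$, these are the usual iid bounds, except that the curvature is measured by $\Gamma$. One cannot use $\Sigma$ there. If the predictors are independent unit variance AR(1) series whose coefficient tends to one, then $\Sigma=I$ while $X$ tends to a matrix of rank one.

**Example 4.1** (The $\ell_1$ norm). Let $\beta^*$ be $s$-sparse and $\sigma^2=\max_j\Sigma_{jj}$. Then $\Phi\le4\sqrt s$ and $w_\delta(\mathbb B_{\mathcal R})\lesssim\sigma\sqrt{\log(p/\delta)}$. Thus
$$\|\hat\beta-\beta^*\|\lesssim\frac{\ell\tau\sigma}{\alpha}\sqrt{\frac{s\log(p/\delta)}n}\qquad\text{once}\qquad n\gtrsim\frac{\ell^2\sigma^2}{\alpha}\,s\log(p/\delta).$$

**Example 4.2** (Group sparsity). Suppose there are $M$ disjoint groups of size at most $k$, of which $s$ are active. Example 4.1 holds with $\log(p/\delta)$ replaced by $k+\log(M/\delta)$, and with $\sigma^2$ equal to the largest eigenvalue of any within-group block of $\Sigma$.

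**Example 4.3** (A sample much shorter than the memory). Let $P$ be the random walk matrix of an $s$-regular graph on $p$ vertices, with nontrivial eigenvalues in $[-1/2,1/2]$. Take a sub-Gaussian VAR(1) with $B_1=\varrho P$, $\varrho^2=1-1/p$ and $\Sigma_\epsilon=I$. Then $\Sigma=(I-\varrho^2P^2)^{-1}$, so $\Sigma_{jj}\le7/3$, and $\alpha=1$.

The relaxation time is of order $p$, and both $\mathsf C$ and the spectral peak are of order $p^2$. Nevertheless, every equation is estimated at the rate $\sqrt{s\log p/n}$ as soon as $n\gtrsim s\log p$.

### 4.1 Comparisons to Previous Work.

**Comparison with Halder and Michailidis (2022a).** For a VAR(1) with $\Sigma_\epsilon=I$, their error bound multiplies an isotropic width by $\mathsf C/\Lambda_{\min}(\Sigma)$. Ours multiplies it by at most $\ell\|\Sigma\|_2^{1/2}$, and
$$\|\Sigma\|_2^{1/2}\le 2\mathsf C/\Lambda_{\min}(\Sigma).$$
To see this, put $a=\sum_i\|A_i\|_2$. Then $\|\Sigma\|_2^{1/2}\le a$ and $a^2\le2\mathsf C$, while testing $\Sigma$ on an eigenvector of $B_1$ gives $\Lambda_{\min}(\Sigma)\le a$. In Example 4.3 the gain is of order $p^2$.

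**Comparison with other bounds for structured models.** The RE bound of Melnyk and Banerjee (2016, Theorem 4.4) requires $n$ to exceed the ratio of upper and lower spectral bounds. Kock et al. (2024) obtain a tuning rule free of dependence parameters, but assume a fixed decay rate for the impulse responses. The time domain Huber estimators of Liu and Zhang (2021) and Halder and Michailidis (2022b) are also analyzed under weak dependence. Mei and Shi (2022) treat the $\ell_1$ penalty with unit root predictors. We know of no earlier bound for general penalties that is uniform over the memory.

**Comparison with learning without mixing.** Simchowitz et al. (2018) avoid mixing for unpenalized least squares with $n\gtrsim p$. We use their martingale small-ball idea in the first step of the proof of Proposition 4.2. Ziemann and Tu (2022) obtain iid rates after a burn-in that depends on mixing. Proposition 4.3 permits $n\ll p$ and has no such burn-in.

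**Comparison with frequency domain regression.** Downweighting frequencies goes back at least to Samarov (1987) and Robinson and Hidalgo (1997). Schur and Peters (2024) apply robust regression to Fourier coefficients to remove a spectrally sparse confounder. These works concern a fixed number of predictors. The resistance of the Huber loss to noise independent of the design is studied by d'Orsi et al. (2021). What is new here is the Gaussian width guarantee, its uniformity over spectra, and its validity under autoregressive feedback.

## 5 The Price Paid by Least Squares.

The LASSO minimizes $n^{-1}\|Y-X\beta\|^2+\lambda_n\mathcal R(\beta)$. The Dantzig selector minimizes $\mathcal R(\beta)$ subject to $\mathcal R^*(X^\top(Y-X\beta)/n)\le\lambda_n$. On a VAR, neither pays more than a logarithmic price.

**Proposition 5.1.** *Let $\gamma=2$ and let the noise be endogenous. Suppose that $n\ge Cw_\delta^2(\mathscr C\cap\mathbb S)/\alpha$ and*
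$$\lambda_n=C\tau\sqrt{\log(n/\delta)}\ \frac{w_\delta(\mathbb B_{\mathcal R})}{\sqrt n}.$$
*With probability at least $1-3\delta$, both estimators have Euclidean error at most $C\lambda_n\Phi/\alpha$.*

That price cannot be tuned away.

**Proposition 5.2.** *There is a sequence of stable Gaussian VAR(1) models, with $\log p\asymp\log n$, $I\preceq\Sigma\preceq2I$ and an equation with $\beta^*=e_1$, for which the following holds with probability tending to one. With the $\ell_1$ penalty, the LASSO and the Dantzig selector satisfy*
$$\inf_{\lambda_n\ge0}\|\hat\beta_{\lambda_n}-\beta^*\|\ge c\,\frac{\log n}{\sqrt n},$$
*whereas the Fourier–Huber estimator has error at most $C\sqrt{\log n/n}$.*

The lower bound concerns a fixed penalty. It does not cover data-dependent weights on the coordinates.

*Remark 5.1.* With persistent exogenous noise the gap is much larger. Take $p=1$, Gaussian innovations, $x_t=\xi_t+n^{-1}\sum_{i=1}^{n^2}\xi_{t-i}$ and $\eta_t\equiv1$. The least squares error converges in law to $g/(1+g^2)$, with $g$ standard normal. Since $\Sigma=2$ and $\Gamma=1$, Proposition 4.3(b) gives error $O_{\mathbb P}(n^{-1/2})$.

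## 6 Heavy Tails Together with Long Memory.

For $\gamma<2$, our sample size contains the factor $\ell^2$. No choice of loss removes it.

**Proposition 6.1.** *Fix $\gamma<2$ and $\delta$. There is a sequence of processes (2), norms $\mathcal R$ and unit vectors $\beta^*$, with $\log p\asymp\log n$, $\Sigma=I$, $d=1$ and*
$$\alpha\ge1/2,\qquad \Phi\le4,\qquad \ell^2w_\delta^2(\mathbb B_{\mathcal R})\le Cn\quad\text{for all large }n,$$
*for which the following hold with probability tending to one.*

(a) *The cone $\mathscr C$ contains a nonzero vector in the kernel of $X$.*

(b) *Whatever the noise, every minimizer of $\mathcal L_0(X\beta)+\lambda\mathcal R(\beta)$ has error at least one. Here $\lambda>0$ and the function $\mathcal L_0$ are arbitrary and may depend on the data.*

We allow $\mathcal L_0$ to equal $+\infty$ outside a nonempty feasible set, so the Dantzig selector is included. Consequently, Propositions 4.2 and 4.3(a) become false if $\ell$ is replaced by any quantity of smaller order.

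For iid sub-exponential designs, a factor $\sqrt{\log p}$ appears in the upper bounds of Sivakumar et al. (2015). Fu et al. (2026) exhibit failures of the Gaussian width for iid heavy-tailed rows. In our construction each row has independent coordinates, and the failure comes from one shock being seen at many lags.

## 7 Discussion

Under light tails, the multiplicative price of temporal dependence can be removed by changing the loss. Least squares on a VAR pays $\sqrt{\log n}$ in the worst case. Under sub-Weibull tails, the worst case price in sample size is $(\log np)^{2/\gamma-1}$.

The factor $\ell$ is sharp over all penalties and processes, but need not be sharp for a given pair. For the $\ell_1$ penalty under weak dependence, the error bounds of Wong et al. (2020) and Kock et al. (2024) do not contain it. It would be useful to identify the penalties for which it can be dropped under arbitrary memory. Our proofs also use linearity of the process and independence of the innovation coordinates, so conditionally heteroskedastic models remain open.

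## Appendix A. Auxiliary Concentration Bounds.

Put $q=\log(1/\delta)\ge2$. By Markov's inequality, a random variable exceeds $e$ times its $L^q$ norm with probability at most $\delta$. We use four standard facts.

**(F1) Gaussian concentration.** If $V$ is centered Gaussian with covariance $\preceq\Sigma$, then for $k\ge1$,
$$\Big\|\sup_{v\in T}|v^\top V|\Big\|_{L^k}\le C\Big(w(T)+\sqrt k\sup_{v\in T}\|v\|_\Sigma\Big).$$

**(F2) Talagrand's comparison** (Vershynin, 2018, Sections 8.5–8.6). If $\mathbb Ee^{v^\top V}\le e^{\|v\|_\Sigma^2}$ for all $v$, then $\sup_T|v^\top V|\le Cw_\delta(T)$ with probability at least $1-\delta$.

**(F3) Tail comparison** (Ledoux and Talagrand, 1991, Lemma 4.6). Let $\{\zeta_j\}$ and $\{\zeta_j'\}$ be sequences of independent symmetric variables, with $\mathbb P(|\zeta_j|>t)\le\kappa\,\mathbb P(|\zeta_j'|>t)$ for all $j,t$ and some $\kappa\ge1$. Then $\|N(\sum\zeta_jb_j)\|_{L^q}\le\kappa\|N(\sum\zeta_j'b_j)\|_{L^q}$ for all vectors $b_j$ and seminorms $N$.

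**(F4) Hanson–Wright inequality** (Sambale, 2023). For a vector $\xi$ with independent coordinates as in Section 2 and symmetric $A$,
$$\mathbb P(|\xi^\top A\xi-\mathrm{tr}A|>t)\le2\exp\big[-c\min\{t^2/\|A\|_F^2,\ (t/\|A\|_2)^{\gamma/2}\}\big].$$

The first lemma depends only on the dimension of the range, which allows us to handle an infinite past.

**Lemma A.1.** *Let $\{\xi_j\}$ be countably many distinct innovation coordinates, and let $\{g_j\}$ be iid standard normal. For square summable $b_j\in\mathbb R^D$ and any seminorm $N$,*
$$\Big\|N\Big(\sum\xi_jb_j\Big)\Big\|_{L^q}\le C(q+\log D)^{1/\gamma-1/2}\Big\|N\Big(\sum g_jb_j\Big)\Big\|_{L^q}.$$

*Proof.* By Fatou's lemma, it suffices to treat finite sums. Let $R_j=|g_j'|^{2/\gamma-1}$, with $g'$ an independent copy of $g$. Then
$$\mathbb P(|R_jg_j|>t)\ge\mathbb P(|g_1|>t^{\gamma/2})^2\ge ce^{-2t^\gamma}.$$
By symmetrization and (F3), we may replace $\xi_j$ by $CR_jg_j$.

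Change coordinates on the span of the $b_j$ so that $\sum b_jb_j^\top=I$. Then $\pi_j=\|b_j\|^2\le1$ and $\sum\pi_j\le D$. Set
$$k=q+\log D,\qquad \theta=8\|R_1^2\|_{L^k}\le Ck^{2/\gamma-1},\qquad W_j=(R_j^2/\theta-1)_+,\qquad W=\sum\pi_jW_j .$$
Given $R$, the vector $\sum R_jg_jb_j$ is Gaussian with covariance $\preceq\theta(1+W)I$. It therefore suffices to show that $\mathbb EW^k\le2$.

Both $\mathbb EW_j$ and $\mathbb EW_j^k$ are at most $8^{-k}$. Separate the $j$th term of $W$ from the others and use $D\le e^k$:
$$\mathbb EW^k=\sum_j\pi_j\mathbb E[W_jW^{k-1}]\le2^{k-1}D\,8^{-k}(\mathbb EW^{k-1}+1)\le\tfrac12(\mathbb EW^k+2).\qquad\square$$

Together with (F1), the lemma shows that any linear function $V\in\mathbb R^p$ of the innovations with covariance $\preceq\Sigma$ satisfies
$$\Big\|\sup_{v\in T}|v^\top V|\Big\|_{L^q}\le C\ell\,w_\delta(T).\tag{4}$$

The second lemma gives concentration without convexity or a log-Sobolev inequality. Its proof uses the entropy method (Boucheron et al., 2013) and ends with an argument of Bobkov and Götze (1999).

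**Lemma A.2.** *Let $\xi_j$ be finitely many independent centered variables in $[-M,M]$, with $\mathbb E[(1+\xi_j^4)e^{\xi_j^2/L^2}]\le C$ for some $L\ge1$. For a smooth function $G$, let $\kappa_j$ be the supremum of $|\partial_j^2G|$ as the $j$th coordinate ranges over $[-M,M]$, the others being fixed. There is $c_0>0$ such that, if always $\max_j\kappa_j\le c_0/L^2$, then*
$$\mathbb Ee^{G-\mathbb EG}\le\mathbb E\exp\Big\{CL^2\Big(\|\nabla G\|^2+\sum_j\kappa_j^2\Big)\Big\}.$$

*Proof.* Write $\mathrm{Ent}(f)=\mathbb Ef\log f-\mathbb Ef\log\mathbb Ef$. We use the entropy inequality
$$\mathbb E[Ve^G]\le\mathrm{Ent}(e^G)+\mathbb Ee^G\log\mathbb Ee^V.\tag{5}$$

First consider one variable. Write $G(x)=G(0)+ax+R(x)$, where $|R(x)|\le\kappa x^2/2$. Let $\mathbb E_*$ denote expectation under the law tilted by $e^G$, and let $J=\mathrm{Ent}(e^G)/\mathbb Ee^G$. Jensen's inequality and Cauchy–Schwarz give
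$$J\le\log\frac{\mathbb Ee^{2G}}{(\mathbb Ee^G)^2}\le\tfrac12\log\mathbb Ee^{4a\xi}+\tfrac12\log\mathbb Ee^{4(R-\mathbb ER)}\le C(L^2a^2+\kappa^2).$$
The last step uses sub-Gaussianity for the first term and $e^x\le1+x+x^2e^{|x|}$ for the second.

Next, $a^2\le2\mathbb E_*G'^2+2\kappa^2\mathbb E_*\xi^2$. Applying (5) with $V=\xi^2/L^2$ gives $\mathbb E_*\xi^2\le L^2J+C$. Hence
$$J\le CL^2(\mathbb E_*G'^2+\kappa^2)+CL^4\kappa^2J,$$
and the last term can be absorbed when $c_0$ is small.

By tensorization of entropy, for $0<s\le1$,
$$\mathrm{Ent}(e^{sG})\le\tfrac12s^2\,\mathbb E[Ve^{sG}],\qquad V=CL^2\Big(\|\nabla G\|^2+\sum_j\kappa_j^2\Big).$$
By (5), $\mathrm{Ent}(e^{sG})\le s^2\mathbb Ee^{sG}\log\mathbb Ee^V$. This says that the derivative of $s^{-1}\log\mathbb Ee^{sG}$ is at most $\log\mathbb Ee^V$. Integrate over $(0,1]$. $\square$

## Appendix B. Proofs of propositions.

By rescaling, we take $\tau=1$.

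### B.1 Proof of Proposition 3.1.

Write $\mathrm{cas}=\cos+\sin$, so that $\mathrm{cas}\,x\ \mathrm{cas}\,y=\cos(x-y)+\sin(x+y)$. Summing over $k$ shows that $U_{kt}=n^{-1/2}\mathrm{cas}(\omega_kt)$ is an orthogonal matrix, and $F=U\,\mathrm{diag}(h)$. The squared length of row $k$ is $n^{-1}\sum_th_t^2(1+\sin2\omega_kt)$. This equals $1/2$ by the symmetry $t\mapsto n-t$, which proves (a).

For $a\in\mathbb R^n$, let $\hat a(\omega)=\sum_ta_te^{it\omega}$. The spectral measure of $\{x_t^\top v\}$ has total mass $\|v\|_\Sigma^2$, so
$$\mathrm{Cov}(X^\top a)\preceq\|\hat a\|_\infty^2\,\Sigma.\tag{6}$$
Extend $h$ by zero. The absolute values of its second differences sum to $O(1/n)$. Thus $|\hat h(\omega)|\le C\min\{n,1/(n\omega^2)\}$ for $|\omega|\le\pi$. For $a=F^\top u$, it follows that
$$|\hat a(\omega)|\le\sqrt{2/n}\,\sum_k|\hat h(\omega+\omega_k)|\le C\sqrt n .\qquad\square$$

### B.2 Proof of Proposition 4.1.

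**Step 1: The part independent of the noise.** For exogenous noise, condition on $\eta$. The vector $u=\psi(F\eta)$ lies in $[-1,1]^n$, so Proposition 3.1 and (4) give the result.

For endogenous noise, write $X=X^{\rm old}+X^{\rm new}$, where $X^{\rm old}$ collects the terms with $\xi_t$, $t\le1$. This part is independent of $\eta$, and deleting terms only reduces covariances. The same argument handles it, with failure probability $\delta$.

It remains to bound
$$Z(v)=\langle\psi(F\eta),FX^{\rm new}v\rangle,$$
which is a function of the $nm$ coordinates of $\xi_2,\dots,\xi_{n+1}$.

**Step 2: Truncation.** Choose $M_0=Cr^{1/\gamma}$ so that $\mathbb P(|\xi_j|>M_0)$ and $\mathbb E|\xi_j|1_{|\xi_j|>M_0}$ are at most $e^{-r}$. Replace $\xi_j$ by
$$\xi_j1_{|\xi_j|\le M_0}+I_j\,e^r\,\mathbb E[\xi_j1_{|\xi_j|>M_0}],$$
where the $I_j$ are independent Bernoulli($e^{-r}$) variables. With probability at least $1-2\delta$, no variable changes.

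The new variables are independent, centered and identically distributed over time. They are bounded in absolute value by $\min(|\xi_j|,M_0)+1$. Since $\min(|\xi_j|,M_0)^2\le M_0^{2-\gamma}|\xi_j|^\gamma$, they satisfy the assumptions of Lemma A.2 with $L=C\ell$ and $M\le C\sqrt n$. From now on $\xi$ denotes the vector of truncated variables.

Fix $v$ with $\|v\|_\Sigma=1$. Write $a=F\eta=P\xi$ and $z=FX^{\rm new}v=Q\xi$, so that $Z=\langle\psi(a),z\rangle$. For the index $j=(t,i)$, put $b_j=|b_i|$. Let $Q_j$ be the $j$th column of $Q$. Proposition 3.1 and $\sum_i\|A_i^\top v\|^2=1$ give
$$\|P\|_2\le1,\qquad P_{kj}^2\le2b_j^2/n,\qquad \sum_jb_j^2\le n,$$
$$\|Q_j\|\le1,\qquad\|Q\|_F^2\le n,\qquad\|Q^\top u\|^2\le Cn\quad\text{for all }u\in[-1,1]^n.$$

**Step 3: A preliminary bound.** Let $H(z)=\sum_k\rho(z_k)$, and take $G=\theta H(\mu z)$ with $\theta,\mu>0$. Then
$$\mathbb EG\le C\theta\mu^2n,\qquad\|\nabla G\|^2\le C\theta^2\mu^2n,\qquad\kappa_j\le\theta\mu^2\|Q_j\|^2 .$$
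Lemma A.2 yields
$$\log\mathbb Ee^{\theta H(\mu z)}\le Cn\mu^2(\theta+L^2\theta^2)\qquad\text{whenever }\theta\mu^2\le c_0/L^2.\tag{7}$$

**Step 4: Replacing the score by a difference of losses.** For $0<\mu\le1$, let $\Delta=H(a+\mu z)-H(a)$. We have
$$0\le\rho(x+y)-\rho(x)-\psi(x)y\le\min(y^2/2,2|y|)\le C\rho(y).$$
Therefore $0\le\Delta-\mu Z\le CH(\mu z)$, and
$$\mu(Z-\mathbb EZ)\le\Delta-\mathbb E\Delta+C\mu^2n.\tag{8}$$

The gradient of $\Delta$ is
$$\nabla\Delta=P^\top[\psi(a+\mu z)-\psi(a)]+\mu Q^\top\psi(a+\mu z).$$
Since $\min(y^2,1)\le C\rho(y)$, we get $\|\nabla\Delta\|^2\le C(H(\mu z)+\mu^2n)$.

The pure second derivatives are
$$\partial_j^2\Delta=\sum_k[\psi'(a_k+\mu z_k)-\psi'(a_k)]P_{kj}^2+\sum_k\psi'(a_k+\mu z_k)\,(2\mu P_{kj}Q_{kj}+\mu^2Q_{kj}^2).$$
As $\psi'$ is Lipschitz with values in $[0,1]$,
$$|\partial_j^2\Delta|\le Cb_j^2\cdot\frac1n\sum_k\min(\mu|z_k|,1)+3\mu\|Q_j\|\le C.$$
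The average in this display is at most $C\sqrt{H(\mu z)/n}$. Moving $\xi_j$ within $[-M,M]$ changes it by at most $2M\mu\|Q_j\|/\sqrt n\le C\mu$. Hence, for the function $\Delta$,
$$\kappa_j\le Cb_j\big(\sqrt{H(\mu z)/n}+\mu\big)+3\mu\|Q_j\|,\qquad\sum_j\kappa_j^2\le C\big(H(\mu z)+\mu^2n\big).$$

Let $\theta_0=c_*/L^2$, with $c_*$ a sufficiently small constant. Apply Lemma A.2 to $\theta_0\Delta$, and then use (7):
$$\log\mathbb Ee^{\theta_0(\Delta-\mathbb E\Delta)}\le\log\mathbb Ee^{\theta_0(H(\mu z)+\mu^2n)}\le C\theta_0\mu^2n .$$
Put $s=\theta_0\mu$. By (8), for $0<s\le\theta_0$,
$$\log\mathbb Ee^{s(Z-\mathbb EZ)}\le CL^2ns^2.\tag{9}$$

**Step 5: Large $s$.** For $s>\theta_0$, take $\mu=\theta_0/s$ and $\theta=s^2/\theta_0$. Since $|x|\le1+\rho(x)$,
$$s|Z|\le s\|z\|_1\le\theta n+\theta H(\mu z).$$
Here $\theta\mu^2=\theta_0$, so (7) gives $\log\mathbb Ee^{s|Z|}\le CL^2ns^2$. By Jensen's inequality, $s|\mathbb EZ|$ obeys the same bound. Thus (9) holds for all $s>0$, and for $s<0$ by changing the sign of $v$.

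The function $Z$ is linear in $v$ and vanishes when $\|v\|_\Sigma=0$. By (F2), with probability at least $1-\delta$,
$$\sup_{v\in T}|Z(v)-\mathbb EZ(v)|\le C\ell\sqrt n\,w_\delta(T).$$

**Step 6: The mean.** Let $\sigma_j^2=\mathbb E\xi_j^2$. Taylor expansion in $\xi_j$ gives
$$\mathbb E[\xi_j\psi(a_k)]=\sigma_j^2P_{kj}\,\mathbb E\psi'(a_k)+O(P_{kj}^2).$$
The sums $a_k=\sum_tF_{kt}\eta_t$ have independent summands, and they all have the *same* variance by Proposition 3.1(a). The third derivative of $\psi'$ is bounded, and $\sum_t|F_{kt}|^3\le Cn^{-1/2}$. Lindeberg replacement therefore gives $\mathbb E\psi'(a_k)=\bar\psi+O(n^{-1/2})$, with $\bar\psi$ independent of $k$. Consequently
$$\mathbb EZ=\bar\psi\sum_{k,j}\sigma_j^2P_{kj}Q_{kj}+O\Big(\frac1n\sum_{k,j}b_j|Q_{kj}|\Big).$$

The first sum equals
$$\mathbb E\langle a,z\rangle=\sum_th_t^2\,\mathbb E[\eta_t\,(X^{\rm new}v)_t]=0,$$
because $F^\top F$ is diagonal and $\eta_t$ is independent of the innovations up to time $t$. By Cauchy–Schwarz, the remainder is $O(\|Q\|_F)=O(\sqrt n)$.

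By homogeneity, $|\mathbb EZ(v)|\le C\sqrt n\|v\|_\Sigma\le C\sqrt n\,w_\delta(T)$ on $T$. Adding the bounds and dividing by $n$ completes the proof. $\square$

### B.3 Proof of Proposition 4.2.

The first inequality follows from Jensen's inequality and $\|F\|_2\le1$. For the second, rescale $T$ so that $\alpha_T=1$. Since $\Gamma\preceq\Sigma$, the sample size condition implies $n\ge Cq$. Put $\nu(z)=n^{-1}\sum_k|z_k|^{2/5}$.

**Step 1: A single small-ball bound.** Fix $v\in T$. Given the innovations up to time $t-d$, the variable $x_t^\top v$ is a constant plus $\zeta_t=\sum_{i<d}v^\top A_i\xi_{t-i}$. We have $\mathbb E\zeta_t^2\ge1$ and $\mathbb E\zeta_t^4\le C(\mathbb E\zeta_t^2)^2$. The Paley–Zygmund inequality, applied to $(\zeta_t-x)^2$, gives $\mathbb P(|\zeta_t-x|\ge1/2)\ge c$ for every real $x$.

Apply this successively at the multiples of $d$ in $[n/4,3n/4]$, where $h_t\ge1/2$. Azuma's inequality for the number of successes, together with the orthogonality of $U$, gives $c_1>0$ such that
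$$\mathbb P(\|FXv-z\|\le c_1\sqrt n)\le e^{-c_1n}\qquad\text{for every fixed }z\in\mathbb R^n.\tag{10}$$

**Step 2: Passing to $\nu$.** Rounding towards zero onto the lattice $c_1\mathbb Z^n$ moves a vector by at most $c_1\sqrt n$ and does not increase $\nu$. For any $\theta>0$, the number of lattice points with $\nu\le2\varepsilon$ is at most
$$\Big(e^{2\varepsilon\theta}\sum_{j\in\mathbb Z}e^{-\theta|c_1j|^{2/5}}\Big)^n.$$
Choose $\theta$ large and then $\varepsilon$ small, so that this is at most $e^{c_1n/2}$. By (10),
$$\mathbb P(\nu(FXv)\le2\varepsilon)\le e^{-c_1n/2}.$$

**Step 3: Discretization.** Let $\varrho=c_2/\ell$, with $c_2$ chosen in Step 4. By Sudakov's inequality, $T$ has a $\varrho$-net in $\|\cdot\|_\Sigma$ with log cardinality at most $Cw^2(T)/\varrho^2$. This is at most $c_1n/4$ if the sample size constant is large enough. Hence $\nu(FXv)>2\varepsilon$ on the whole net, except with probability $e^{-c_1n/4}\le\delta$.

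**Step 4: The remainder.** Let $T'$ consist of the differences between points of $T$ and their nearest net points. Then $w(T')\le2w(T)$, and $\|v\|_\Sigma\le\varrho$ on $T'$. Consider the seminorm
$$N(X)=\sup_{v\in T'}\|FXv\|_1=\max_{u\in\{\pm1\}^n}\ \sup_{v\in T'}|v^\top X^\top F^\top u|.$$

Suppose first that the innovations are Gaussian. By Proposition 3.1 and (F1), each inner supremum has $L^n$ norm at most $C(\sqrt n\,w(T)+n\varrho)$. The maximum of $2^n$ such variables has $L^n$ norm at most twice as large. The same bound holds in $L^q$, since $q\le n$.

For general innovations, apply Lemma A.1 with $D=np$. With probability at least $1-\delta$,
$$N(X)\le C\ell\big(\sqrt n\,w(T)+n\varrho\big)\le\varepsilon^{5/2}n,$$
provided that $c_2$ is small and the sample size constant is large. By Jensen's inequality, $\nu(FXv)\le\varepsilon$ on $T'$. Since $\nu$ is subadditive, $\nu(FXv)\ge\varepsilon$ on $T$. $\square$

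### B.4 Proof of Proposition 4.3.

**Step 1: The good event.** For (a), take $T=\mathscr C\cap\mathbb S$. This set lies in $\Phi\mathbb B_{\mathcal R}$, so $w_\delta(T)\le\Phi\bar w$. With probability at least $1-7\delta$, the following hold together: $\mathcal R^*(S)\le\lambda_n/2$, the conclusion of Proposition 4.2, and $\|\eta\|^2\le2n$. For endogenous noise, the last of these follows from (F4) with $A=I_n\otimes bb^\top$ and $n\ge Cr^{2/\gamma}$.

**Step 2: Curvature.** For $u\in T$, define the nondecreasing function
$$\chi_u(t)=\langle\nabla\mathcal L(\beta^*+tu)-\nabla\mathcal L(\beta^*),u\rangle .$$
Since $\psi'(x)=(1+x^2)^{-3/2}$,
$$[\psi(x)-\psi(x-y)]\,y\ge c(1+x^2)^{-3/2}\min(y^2,|y|).$$
Put $a=F\eta$, $z=FXu/\sqrt\alpha$ and $m_k=\min(z_k^2,|z_k|)$. For $0<t\le\alpha^{-1/2}$, Hölder's inequality gives
$$\chi_u(t)\ge\frac{c\alpha t}n\sum_k\frac{m_k}{(1+a_k^2)^{3/2}}\ge c\alpha t\,\Big(\frac1n\sum_km_k^{2/5}\Big)^{5/2}\Big(1+\frac{\|a\|^2}n\Big)^{-3/2}.$$

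We know that $\|a\|^2\le2n$ and $\nu(z)\ge\varepsilon$, for a constant $\varepsilon\in(0,1)$. Apply the inequality $\min(x^2,x)\ge\frac\varepsilon2(x-\frac\varepsilon2)$ with $x=|z_k|^{2/5}$. It gives $n^{-1}\sum_km_k^{2/5}\ge\varepsilon^2/4$. By monotonicity of $\chi_u$,
$$\chi_u(t)\ge c\min(\alpha t,\sqrt\alpha)\qquad\text{for all }t>0,\ u\in T.\tag{11}$$

**Step 3: Basic inequality.** Suppose that $v=\hat\beta-\beta^*\ne0$. Convexity and the optimality of $\hat\beta$ give
$$0\le\langle\nabla\mathcal L(\hat\beta)-\nabla\mathcal L(\beta^*),v\rangle\le\lambda_n\big[\mathcal R(v)/2+\mathcal R(\beta^*)-\mathcal R(\beta^*+v)\big].$$
Thus $u=v/\|v\|$ lies in $T$, and $\chi_u(\|v\|)\le\frac32\lambda_n\Phi$. For large $C_2$, this is less than the term $c\sqrt\alpha$ in (11). Hence $\|v\|\le C\lambda_n\Phi/\alpha$, and $\mathcal R(v)\le\Phi\|v\|$.

For (b), optimality gives $\chi_u(\|v\|)\le u^\top S$. Apply Propositions 4.1 and 4.2 to the set $T$ in the statement, and use (11) with $\alpha_T$ in place of $\alpha$. $\square$

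### B.5 Proof of Proposition 5.1.

The vector $X^\top\eta$ is a quadratic form in the innovations with no diagonal terms. By decoupling (de la Peña and Giné, 1999, Theorem 3.1.1),
$$\|\mathcal R^*(X^\top\eta)\|_{L^q}\le C\|\mathcal R^*(X^\top\eta')\|_{L^q},$$
where $\eta'$ is an independent copy of $\eta$. Condition on $\eta'$ and apply (6) and (4). The right side is at most $Cw_\delta(\mathbb B_{\mathcal R})$ times the $L^q$ norm of $\|\hat\eta\|_\infty$.

The latter is at most $C\sqrt{n(q+\log n)}$, by the Salem–Zygmund argument. Namely, Bernstein's inequality for trigonometric polynomials reduces the supremum to $Cn$ frequencies, and at each of them $\hat\eta$ is $C\sqrt n$-sub-Gaussian.

Hence $\lambda_n\ge4\mathcal R^*(X^\top\eta/n)$ with probability at least $1-\delta$. For either estimator, the basic inequality then gives $v\in\mathscr C$ and $\|Xv\|^2/n\le2\lambda_n\mathcal R(v)$, where $v$ is the error. Apply Proposition 4.2. $\square$

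### B.6 Proof of Proposition 5.2.

**Step 1: The model.** Let $M=\lfloor n^{1/10}\rfloor$ and $\varrho^2=1-n^{-5}$. Let $O_k$ be the planar rotation through $\omega_k$. Take
$$x_t=(\zeta_t,\ y_{t-1},\ U^1_t,\dots,U^M_t),\qquad y_t=\zeta_t+\eta_t,\qquad U_t^k=\varrho\,O_kU_{t-1}^k+\sqrt{1-\varrho^2}\,g_t^k,$$
where $\zeta_t,\eta_t\in\mathbb R$ and $g_t^k\in\mathbb R^2$ are independent standard Gaussians. This is a stable VAR(1) with $p=2M+2$ and $\Sigma=\mathrm{diag}(1,2,1,\dots,1)$. The equation for $y_t$ has $\beta^*=e_1$.

On $\mathscr C$ we have $\|v\|_1\le4|v_1|$, so $\Phi\le4$ and $\alpha\ge1/16$. Proposition 4.3 with $\delta=1/n$ gives the upper bound.

**Step 2: The design.** All events in this step have probability tending to one. The coordinates of $U_t^k-O_k^tU_0^k$ have variance at most $2n^{-4}$ for $t\le n$, so they are all at most $1/n$ in absolute value. The $2M$ columns formed by $O_k^tU_0^k$ are orthogonal sinusoids. Those in block $k$ have squared length $nE_k$, where $E_k=\|U_0^k\|^2/2$. The $E_k$ are iid standard exponential, and all lie in $[M^{-2},2\log M]$.

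It follows that $\hat\Sigma=X^\top X/n$ has off-diagonal entries at most $n^{-2/5}$ in absolute value. Its diagonal entries lie in $[M^{-2}/2,3\log M]$, and $\hat\Sigma_{11}\le3/2$. Since $pn^{-2/5}=o(M^{-2})$, the matrix is invertible, $\|\hat\Sigma\|_2\le4\log M$, and its first row has length at most 2. The equations $(\hat\Sigma u)_j=0$, $j\ne1$, also show that $u=\hat\Sigma^{-1}e_1$ satisfies
$$\sum_{j\ne1}|u_j|<u_1.\tag{12}$$

Let $V=X^\top\eta/n$. Then $V_1=O_{\mathbb P}(n^{-1/2})$. The first coordinate of $V$ in block $k$ is $\sqrt{E_k/n}\,G_k+O(1/n)$, where the $G_k$ are iid standard normal and independent of the $E_k$. For large $M$, the event $\min(E_k,G_k^2)\ge\frac18\log M$ has probability at least $M^{-1/4}$. Therefore
$$|V_j|\ge\frac{\log M}{9\sqrt n}\quad\text{for at least }\sqrt M\text{ indices }j.\tag{13}$$

**Step 3: No tuning parameter works.** Suppose that the error satisfies $\|v\|\le c\log n/\sqrt n$. Then $\hat\beta_1>0$. Both estimators obey $\|V-\hat\Sigma v\|_\infty\le\lambda$, where $\lambda=\lambda_n/2$ for the LASSO and $\lambda=\lambda_n$ for the Dantzig selector.

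We claim that $(V-\hat\Sigma v)_1=\lambda$. For the LASSO, this is the optimality condition. If it failed for the Dantzig selector, then $\hat\beta-\varepsilon u$ would be feasible for small $\varepsilon>0$, and by (12) it would have smaller $\ell_1$ norm.

Thus $\lambda\le|V_1|+2\|v\|\le3c\log n/\sqrt n$, which is at most $\log M/(18\sqrt n)$ for small $c$. By (13),
$$4\log M\,\|v\|\ge\|\hat\Sigma v\|\ge M^{1/4}\,\frac{\log M}{18\sqrt n}.$$
For large $n$, this contradicts the assumed bound on $\|v\|$. The events used do not depend on $\lambda_n$. $\square$

### B.7 Proof of Proposition 6.1.

**Step 1: The model.** Let $\zeta_t$ and $\xi_{ti}$, $1\le i\le n^4$, be iid symmetric variables with $\mathbb P(|\xi|>x)=\exp\{-(x/c_\gamma)^\gamma\}$. Choose $c_\gamma$ to make the variance one. Set
$$x_t=\big(\zeta_t,\ (\xi_{t-l,i})_{0\le l<n,\ i\le n^4}\big).$$
Then $\Sigma=I$ and $\ell\asymp(\log n)^{1/\gamma-1/2}$. Write $\beta=(\beta_0,\beta')$ accordingly, and let $\beta^*=(1,0)$.

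Put $k=n^3$, $L=c_\gamma(\frac12\log n)^{1/\gamma}$ and $\varrho=8\sqrt n/L$. Define
$$\mathcal A=\{a\otimes\mathbf 1_J/k:\ a\in\mathbb R^n,\ \|a\|\le\varrho,\ J\subset\{1,\dots,n^4\},\ |J|=k\}.$$
This set is compact, symmetric and spanning, so its convex hull is the unit ball of a norm $\|\cdot\|_{\mathcal A}$. Let $\mathcal R(\beta)=|\beta_0|+\|\beta'\|_{\mathcal A}$.

**Step 2: The geometry.** On $\mathscr C$ we have $\|v'\|_{\mathcal A}\le3|v_0|$, so $\Phi\le4$. The atoms have length at most $\varrho/\sqrt k=o(1)$. Hence $v^\top\Gamma v\ge v_0^2\ge\|v\|^2/2$ on $\mathscr C$ for large $n$. Gaussian concentration and a union bound over $J$ give
$$w_\delta(\mathbb B_{\mathcal R})\le1+\sqrt q+\frac{\varrho}{\sqrt k}\big(\sqrt n+\sqrt{8k\log n}\big)\le C\sqrt n/\ell$$
for large $n$.

**Step 3: A cheaper fit.** Each $\xi_{1i}$ exceeds $L$ with probability $1/(2\sqrt n)$. With probability tending to one, at least $k$ of them do. Let $J$ consist of the first $k$ such indices.

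Consider the $n\times n$ Toeplitz matrix with entries
$$D_{tl}=k^{-1}\sum_{i\in J}\xi_{t-l,i},\qquad 1\le t\le n,\quad 0\le l<n.$$
Its main diagonal, where $t-l=1$, is constant and exceeds $L$. Given $J$, its off-diagonal part has expected squared Frobenius norm at most $n^2/k=1/n$. Thus, with probability tending to one, $\|D^{-1}\|_2\le2/L$ and $\|\zeta\|\le2\sqrt n$.

Then $a=D^{-1}\zeta$ has length at most $\varrho/2$. The vector $\tilde\beta=(0,a\otimes\mathbf 1_J/k)$ satisfies
$$X\tilde\beta=\zeta=X\beta^*,\qquad\mathcal R(\tilde\beta)\le1/2 .$$
So $\tilde\beta-\beta^*$ lies in $\mathscr C$ and in the kernel of $X$, which proves (a).

If $\beta_0\ne0$, the vector $\beta+\beta_0(\tilde\beta-\beta^*)$ has the same fitted values as $\beta$ and a strictly smaller penalty. Every minimizer therefore has $\hat\beta_0=0$, which proves (b). $\square$
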